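\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathrm{var}}
\def\one{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\bf Sharp Variance Ratios and Subsampling Thresholds for Ensembles of Monotone Base Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Central limit theorems for subsampled ensembles depend on the ratio between the variance of the base learner and that of its linear projection. We ask how large this ratio can be when the learner is known only to be monotone in each of its $s$ observations. For data in $\R^d$, under a moment bound and a density condition that is vacuous when $d=1$, the worst case has exact order $(\log s)^d$ for randomized learners and $(\log s)^d/\log\log s$ for deterministic ones. The same orders hold for monotone classifiers that use the labels to choose a rectangular cell around the target point, with no honesty condition. We then find the exact range of subsample sizes for which all such ensembles are asymptotically normal, together with a Berry-Esseen bound of optimal order. For bounded, nondegenerate, deterministic learners on continuous real data, that range is $s=o(n\log\log n/\log n)$.
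\end{abstract}

\section{Introduction}

Random forests \cite{Breiman} and related ensembles average a base learner over many subsamples of the training data. Mentch and Hooker \cite{MH} observed that such an average is a U-statistic whose order is the subsample size $s$. Peng, Coleman and Mentch \cite{PCM} developed this into a theory of generalized U-statistics. The central quantity in that theory is the \emph{variance ratio} $R$, the variance of the base learner divided by the variance of its linear projection. An ensemble built from $n$ observations is asymptotically linear as soon as $sR/n\to0$.

Bounding $R$ has required detailed knowledge of the learner. It is bounded for $k$-nearest neighbors \cite{PCM} and polylogarithmic in $s$ for honest trees \cite{WA,PCM}. Both arguments rely on the weights being independent of the responses that they multiply. Other calculations treat particular kernels, such as the sample median \cite{DR} and functions of a sample mean \cite{Minsker}. The general tool that we know of is the Cram\'er-Rao argument of Song, Chen and Kato \cite{SCK}. For a learner whose variance is of order one it gives $R=O(s)$, which confines the subsample size to $o(\sqrt n)$. Recent work gives Berry-Esseen bounds for incomplete statistics \cite{Leung} and identifies non-Gaussian limits \cite{BJ}, taking the sizes of the projections as an input.

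Many base learners have no useful closed form but are evidently \emph{monotone}: raising one observation cannot lower the output. In this paper we ask whether that alone controls the variance ratio. The theory of Boolean functions suggests that it does not. For a balanced monotone function of $s$ bits, the theorem of Kahn, Kalai and Linial \cite{KKL} gives only $R=O(s/\log^2s)$. This order is attained by the tribes function \cite{BL}, which is even invariant under a transitive group of permutations.

The kernel of a U-statistic, however, is invariant under \emph{all} permutations. We show that this reduces the worst case from nearly linear to polylogarithmic in $s$, and we determine its exact order. No smoothness, stability or honesty is assumed. The result yields a necessary and sufficient condition on the subsample size for the whole class to be asymptotically normal, along with the optimal rate of convergence. To our knowledge, no polylogarithmic bound was previously known for this class, even for real observations.

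Section \ref{background} defines monotone kernels and gives examples. Section \ref{normality} states the threshold for asymptotic normality and the variance ratio bounds behind it, and Section \ref{berry} gives the Berry-Esseen bounds. All proofs are in the appendices.

\section{Background}\label{background}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $F$ on a space $\mathcal Z$. A kernel of order $s$ is a square-integrable function $h(z_1,\dots,z_s;\omega)$ that is symmetric in the $z_i$ for each value of an independent randomization $\omega$. It is \emph{deterministic} if it does not depend on $\omega$. Following \cite{PCM}, the complete and incomplete generalized U-statistics are
\[
U_{n,s,\omega}=\binom ns^{-1}\sum_{(n,s)}h(Z_{i1},\dots,Z_{is};\omega),\qquad
U_{n,s,N,\omega}=\frac1{\hat N}\sum_{(n,s)}\rho\,h(Z_{i1},\dots,Z_{is};\omega).
\]
The sums run over all subsamples of size $s$. Each subsample has its own independent $\omega$ and its own Bernoulli variable $\rho$ with mean $p=N/\binom ns$, and $\hat N=\sum\rho$. Write
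\[
\theta=\E h,\qquad \zeta_s=\V(h),\qquad g(z)=\E h(z,Z_2,\dots,Z_s;\omega)-\theta,\qquad \zeta_{1,\omega}=\E g^2(Z_1).
\]
We call $g$ the first projection of $h$. The variance ratio is $R=\zeta_s/(s\zeta_{1,\omega})\ge1$. The H-decomposition \cite[proof of Theorem 1]{PCM} gives
\begin{equation}\label{hd}
U_{n,s,\omega}-\theta=\frac sn\sum_{i=1}^ng(Z_i)+\mathrm{Rem},\qquad \E[\mathrm{Rem}^2]\le\Big(\frac sn\Big)^2\zeta_s,
\end{equation}
and the two terms on the right are uncorrelated.

\begin{definition}[monotone kernel]
Let $\preceq$ be a partial order on $\mathcal Z$. A kernel is monotone if, for each $\omega$, it is nondecreasing in each $z_i$. A measurable subset of $\mathcal Z$ is an upper set if its indicator is nondecreasing.
\end{definition}

Except in Theorem \ref{general}, we work in one of two settings, with $d\ge1$ and $b\ge1$ fixed.

\medskip\noindent\textbf{Setting 1.} Here $\mathcal Z=\R^d$ with the coordinatewise order, and $F$ has a density between $1/b$ and $b$ with respect to some product probability measure $\nu_1\otimes\dots\otimes\nu_d$. When $d=1$, every distribution qualifies with $b=1$.

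\medskip\noindent\textbf{Setting 2.} Here $Z=(X,Y)\in[0,1]^d\times\{0,1\}$, and $F$ has a density between $1/b$ and $b$ with respect to the uniform law. A target point $x\in[0,1]^d$ is given. We put $(u,0)\preceq(u',1)$ for all $u,u'$. We also put $(u,1)\preceq(u',1)$ and $(u',0)\preceq(u,0)$ whenever $u'$ lies in the closed box spanned by $x$ and $u$. Moving an observation upward in this order can only add positive labels to, and remove negative labels from, each axis-parallel box containing $x$.

\medskip
We call $F$ \emph{continuous} if we are in Setting 2, or in Setting 1 with atomless $\nu_j$.

\begin{example}[classical statistics]\upshape
Setting 1 with $d=1$ covers L-statistics with nonnegative weights, location M-estimators with a monotone score, and the Hodges-Lehmann estimator. Up to sign, it covers the one-sided Kolmogorov-Smirnov statistic and the number of Benjamini-Hochberg rejections. It also covers every nondecreasing function of any number of these. For $d\ge2$, an example is the volume of the part of the unit cube dominated by the sample.
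\end{example}

For a set $A$ containing $i$ positive and $j$ negative labels, let $\Psi_A=(i-j)/\sqrt{i+j}$, with $0/0=0$. This is increasing in $i$ and decreasing in $j$.

\begin{example}[adaptive nearest neighbors]\label{aknn}\upshape
The rule of \cite{BDFM} grows a ball $A$ around $x$ until $|\Psi_A|$ exceeds a threshold and then returns the sign of $\Psi_A$. It returns $0$ if the threshold is never exceeded. It is a function of the real variables $(2Y_i-1)e^{-\mathrm{dist}(X_i,x)}$. Raising one of these cannot lower any $\Psi_A$, so the rule is monotone. Setting 1 applies with $d=b=1$, in any metric space and for any distribution.
\end{example}

\begin{example}[best-cell vote]\label{cell}\upshape
Take any family of boxes containing $x$ that is chosen independently of the data. It may consist of all such boxes, or of those that restrict only a random subset of the features. Choose the box that maximizes $\Psi_A^2$, which is the contribution of a cell to the Gini criterion, and return its majority label. This is the kernel $\mathrm{sign}(\max_A\Psi_A+\min_A\Psi_A)$, which is monotone in Setting 2. The same labels choose the cell and vote in it.
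\end{example}

Any part of $h$ that depends on $\omega$ alone inflates $\zeta_s$ without changing $g$. We therefore put $h^\circ=h-\E[h\mid\omega]$ and, for $2<r\le\infty$, use the moment condition
\begin{equation}\label{M}
0<\|h-\theta\|_r\le\kappa\,\|h^\circ\|_2 .
\end{equation}
For a deterministic kernel this simply bounds a standardized moment. Throughout, $s\ge16$. We treat two classes of monotone kernels in parallel, and set
\[
\Lambda_s=\begin{cases}(\log s)^d&\text{for the class of all (possibly randomized) kernels,}\\[2pt]
(\log s)^d/\log\log s&\text{for the class of deterministic kernels.}\end{cases}
\]

\section{Asymptotic Normality}\label{normality}

Fix a setting, one of the two classes, and $r\in(2,\infty]$. For subsample sizes $s=s_n\le n$, let
\[
\varepsilon_n=\Big(\frac sn\,\Lambda_s^{\,r/(r-2)}\Big)^{1/2},
\]
where $r/(r-2)=1$ if $r=\infty$.

\begin{theorem}\label{clt}
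\begin{enumerate}
\item Suppose that $\varepsilon_n\to0$ and $N\to\infty$. For every sequence of monotone kernels in the class that satisfy \eqref{M} with a common $\kappa$,
\[
\frac{U_{n,s,\omega}-\theta}{\sqrt{s^2\zeta_{1,\omega}/n}}\rightsquigarrow N(0,1),\qquad
\frac{U_{n,s,N,\omega}-\theta}{\sqrt{s^2\zeta_{1,\omega}/n+\zeta_s/N}}\rightsquigarrow N(0,1).
\]
\item Suppose that $\varepsilon_n\not\to0$ and $F$ is continuous. Then there is a $\kappa$ such that, for infinitely many $n$, some monotone kernel in the class satisfies \eqref{M} and has $U_{n,s,\omega}$ at Kolmogorov distance at least $1/12$ from every normal law.
\end{enumerate}
\end{theorem}

Thus the exact range of subsample sizes is $s=o(n/\Lambda_n^{r/(r-2)})$. It includes $s=n^\beta$ for every $\beta<1$. In Part 1, the law $F$ and the target point may vary with $n$, provided that $b$ and $d$ stay fixed.

\begin{remark}\upshape
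Take $r=6$ and $s/n\asymp\Lambda_s^{-3/2}$. By Theorem \ref{ratio} below, the kernels in Part 2 satisfy $sR/n\to0$. That condition therefore gives asymptotic linearity but not normality, even with bounded standardized sixth moments. Theorems 1 and 2 of \cite{PCM} need a Lindeberg condition on $g$ in addition, and we verify it in our proof.
\end{remark}

\subsection{Variance Ratio Behavior}

Theorem \ref{clt} rests on the following bounds, which are our main result.

\begin{theorem}\label{ratio}
In Settings 1 and 2, the following hold.
\begin{enumerate}
\item Every monotone kernel satisfies $(\E|h^\circ|)^2\le C(\log s)^d\,s\zeta_{1,\omega}$, with $C=C(b,d)$.
\item In either class, every monotone kernel satisfying \eqref{M} has
\[
\frac{\zeta_s}{s\zeta_{1,\omega}}\le C\Lambda_s,\qquad C=C(b,d,r,\kappa).
\]
\item If $F$ is continuous and $s\ge s_0(b,d)$, then each class contains a $\{0,1\}$-valued monotone kernel with $\|h^\circ\|_2^2\ge1/5$ and $s\zeta_{1,\omega}\le C(b,d)/\Lambda_s$. The order in Part 2 is therefore attained.
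\end{enumerate}
\end{theorem}

The correlation between $h$ and $\sum_ig(Z_i)$ is $R^{-1/2}$. So every symmetric monotone statistic of i.i.d.\ real observations with bounded kurtosis has correlation at least $c\sqrt{\log\log s/\log s}$ with a linear statistic, whatever the distribution of the data. In Setting 2 the bounds hold at every target point.

The reason for these orders is as follows. A monotone function of one observation is controlled by nonnegative contrasts between its averages on dyadic cells, and about $T=(\log s)^d$ of these cells matter in a sample of size $s$. Nonnegative contrasts cannot cancel when the other observations are integrated out. A symmetric monotone kernel thus behaves like a monotone function of $T$ variables, and the phenomenon of \cite{KKL} supplies a further factor of $\log T$ in the deterministic case. The role of tribes is played by a dyadic version of the higher criticism test \cite{DJ}.

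\begin{remark}\upshape
Some condition on $F$ is needed when $d\ge2$. The kernel $\prod_iz_{i1}+\sum_i(z_{i1}+z_{i2})$ is monotone on $[-1,1]^2$. If $F$ is uniform on the two points $\pm(1,-1)$, it has $\zeta_s=1$ and $\zeta_{1,\omega}=0$.
\end{remark}

For an arbitrary order and distribution, the question reduces to one about a single observation. Let $\beta_s(v)=\min\{\sqrt{v(1-v)},\sqrt s\,v(1-v)\}$. Let $\Gamma_s\in[0,\infty]$ be the best constant such that
\[
\big(\E\,\beta_s(F(O_\omega))\big)^2\le\Gamma_s\,\V\big(\pi(Z_1)\big),\qquad \pi(z)=\Pr(z\in O_\omega),
\]
for every jointly measurable random upper set $O_\omega$.

\begin{theorem}\label{general}
Let $(\mathcal Z,\preceq,F)$ be arbitrary. Let $\Gamma_s^*$ be the best constant such that $(\E|h^\circ|)^2\le\Gamma_s^*\,s\zeta_{1,\omega}$ for all bounded monotone kernels of order $s$. Then $\Gamma_s/4\le\Gamma_s^*\le16\,\Gamma_s$.
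\end{theorem}

The lower bound uses only the kernels $\sum_i\one\{z_i\in O_\omega\}$. Up to an absolute constant, the least linear monotone learner is therefore always one that counts the observations in a random upper set.

\section{Berry-Esseen Bounds}\label{berry}

The quantity $\varepsilon_n$ is also the exact worst-case rate of convergence. Write
\[
d_K(h)=\sup_{z\in\R}\Big|\Pr\Big\{\frac{U_{n,s,\omega}-\theta}{\sqrt{s^2\zeta_{1,\omega}/n}}\le z\Big\}-\Phi(z)\Big|.
\]

\begin{theorem}\label{be}
Fix a setting, a class, and $r\in[3,\infty]$.
\begin{enumerate}
\item Every monotone kernel in the class that satisfies \eqref{M} has $d_K(h)\le C(b,d,r,\kappa)\,\varepsilon_n$.
\item Suppose that $F$ is continuous. There are constants $\kappa,s_0,c>0$, depending only on $b$ and $d$, such that whenever $s\ge s_0$ and $\varepsilon_n\le c$, some monotone kernel in the class satisfies \eqref{M} and has $d_K(h)\ge c\,\varepsilon_n$.
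\end{enumerate}
\end{theorem}

For deterministic votes such as those in Examples \ref{aknn} and \ref{cell}, condition \eqref{M} holds with $r=\infty$ as long as $\zeta_s$ is bounded away from zero. Nearly unanimous votes can also be handled. Since $\E|h^\circ|\ge\zeta_s/2$ and $|g|\le2$, Part 1 of Theorem \ref{ratio} and \eqref{pcm} below give
\[
d_K(h)\le\frac{C(b,d)}{\zeta_s}\Big(\frac{s(\log s)^d}n\Big)^{1/2}.
\]

\section{Discussion}

Monotonicity and symmetry together give a polylogarithmic variance ratio, which for trees has been obtained from honesty. Monotonicity can often be checked by inspection, and it allows the responses to choose the neighborhood in which they vote.

The results have three limitations. Greedy CART trees need not be monotone, because changing one label can alter an early split, so they are not covered. As in \cite{PCM}, the limits are centered at $\theta$ and say nothing about bias. Finally, our constants grow with $d$ and have not been optimized. It would be interesting to know for which ordered spaces deterministic kernels improve on Theorem \ref{general} by a factor of $\log\Gamma_s$.

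\begin{thebibliography}{99}\small
\bibitem{BDFM} A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. \emph{NeurIPS}, 2019.
\bibitem{BJ} E. Barthel and C. Jentsch. Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In \emph{Randomness and Computation}, 1989.
\bibitem{Bentkus} V. Bentkus. On the dependence of the Berry-Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113, 2003.
\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45, 2001.
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 2007.
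\bibitem{DR} C. DiCiccio and J. Romano. CLT for U-statistics with growing dimension. \emph{Statistica Sinica} 32, 2022.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{EG} R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230, 2022.
\bibitem{Jaeschke} D. Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.} 7, 1979.
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.
\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 2024.
\bibitem{KK} N. Keller and G. Kindler. Quantitative relation between noise sensitivity and influences. \emph{Combinatorica} 33, 2013.
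\bibitem{Leung} D. Leung. Berry-Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling. \emph{Electron. J. Probab.} 31, 2026.
\bibitem{MH} L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Minsker} S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. \emph{Math. Stat. Learn.} 7, 2024.
\bibitem{PCM} W. Peng, T. Coleman and L. Mentch. Asymptotic distributions and rates of convergence for random forests via generalized U-statistics. arXiv:1905.10651, whose numbering we use. Published version: \emph{Electron. J. Stat.} 16, 232--292, 2022.
\bibitem{SCK} Y. Song, X. Chen and K. Kato. Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. \emph{Electron. J. Stat.} 13, 2019.
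\bibitem{Talagrand} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 1996.
\bibitem{WA} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\end{thebibliography}

\appendix
\section{Proofs in Section \ref{normality}}

We write $L=\log s$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(F)$. For a multi-index, $|a|=\sum_j|a_j|$. Unless we say otherwise, the constants $C$, $c$ and those implicit in $\asymp$ depend only on $b$ and $d$.

\subsection{A Martingale Representation}\label{mart}

Let $h$ be a deterministic monotone kernel with values in $[0,1]$. Put
\[
H_m(z_1,\dots,z_m)=\E h(z_1,\dots,z_m,Z_{m+1},\dots,Z_s),
\]
and let $\mathcal F_m=\sigma(Z_1,\dots,Z_m)$ and $\zeta_m=\V(H_m(Z_1,\dots,Z_m))$. For $0\le m<s$, define the random function
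\[
\phi_m(z)=H_{m+1}(Z_1,\dots,Z_m,z)-H_m(Z_1,\dots,Z_m).
\]
It is nondecreasing, has $F$-mean zero, and has oscillation at most $1$. Also $\phi_0=g$. By symmetry,
\[
\phi_m(z)=\E[h(Z_1,\dots,Z_{s-1},z)-h(Z_1,\dots,Z_s)\mid\mathcal F_m],
\]
so $\phi_m(z)$ is a martingale in $m$.

A symmetric function of $\ell$ observations with first projection $\gamma$ has variance at least $\ell\|\gamma\|^2$. Given $\mathcal F_m$, the kernel is a symmetric function of $s-m$ observations with first projection $\phi_m$. Hence
\begin{equation}\label{basic}
\zeta_{m+1}-\zeta_m=\E\|\phi_m\|^2,\qquad \|\phi_m\|^2\le\frac1{s-m},
\end{equation}
where the inequality holds for every value of $Z_1,\dots,Z_m$.

General kernels are handled through their level sets. If $h'$ is a copy of $h$ with the same $\omega$ and independent data, then Jensen's inequality gives
\begin{equation}\label{levels}
\E\int_\R\V(\one\{h>y\}\mid\omega)\,dy=\tfrac12\E|h-h'|\ge\tfrac12\E|h^\circ|.
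\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{general}:}
For the upper bound, rescale so that $0\le h\le1$. Fix $\omega$ and $y\in[0,1]$, and apply the construction above to $\one\{h>y\}$. For $t\in[0,1]$, the set $O=\{z:H_{m+1}(Z_1,\dots,Z_m,z)>t\}$ is an upper set, and $\|\phi_m\|^2=\int_0^1\langle\phi_m,\one_O\rangle\,dt$.

Let $v=F(O)$. The integrand is at most $\|\phi_m\|\sqrt{v(1-v)}$ by Cauchy-Schwarz. It is also at most $v(1-v)$, because $\phi_m$ has oscillation at most $1$. By \eqref{basic}, it is therefore at most $\beta_s(v)/\sqrt{s-m}$.

Now let $y$ and $t$ be independent and uniform on $[0,1]$, and let $\omega,Z_1,\dots,Z_m$ be random. Then $O$ is a random upper set with $\Pr(z\in O)=\theta+g(z)$. By \eqref{basic} and \eqref{levels},
\[
\tfrac12\E|h^\circ|\le\sum_{m=0}^{s-1}\frac{(\Gamma_s\zeta_{1,\omega})^{1/2}}{\sqrt{s-m}}\le2(\Gamma_s\,s\zeta_{1,\omega})^{1/2}.
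\]

For the lower bound, take $h=\sum_i\one\{z_i\in O_\omega\}$, so that $\zeta_{1,\omega}=\V(\pi(Z_1))$. A centered binomial variable with variance $\sigma^2$ has fourth moment at most $3\sigma^4+\sigma^2$. By H\"older's inequality, its first absolute moment is at least $\sigma^2/\sqrt{1+3\sigma^2}\ge\frac12\min(\sigma,\sigma^2)$. Hence $\E|h^\circ|\ge\frac12\sqrt s\,\E\beta_s(F(O_\omega))$, and $\Gamma_s\le4\Gamma_s^*$. \hfill$\blacksquare$

\subsection{Dyadic Cells}\label{cells}

In proving Parts 1 and 2 of Theorem \ref{ratio} in Setting 1, we may assume that $\mathcal Z=(0,1)^d$ and that $F$ has a Lebesgue density between $1/b$ and $b$. Indeed, let $G$ be the coordinatewise quantile map of the $\nu_j$, and let $f$ be the density of $F$. If $V$ has density $f\circ G$ on $(0,1)^d$, then $G(V)\sim F$. Composing each argument of $h$ with $G$ preserves monotonicity and every quantity in the theorem.

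\begin{lemma}\label{dyadic}
There are a constant $B=B(b,d)\ge1$, countably many disjoint cells $Q_a$ with masses $v_a=F(Q_a)>0$ summing to one, and mean-zero functions $\psi_a\in L^2(F)$ such that:
\begin{enumerate}
\item[(a)] for every nondecreasing $\phi\in L^2(F)$ and every $z\in Q_a$, $\ |\phi(z)-\int\phi\,dF|\le v_a^{-1/2}\langle\phi,\psi_a\rangle$;
\item[(b)] $\sum_a\langle f,\psi_a\rangle^2\le B\|f\|^2$ for every $f\in L^2(F)$;
\item[(c)] for each $k\ge1$, at most $Bk^{d-1}$ cells have $2^{-k}<v_a\le2^{1-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct cells satisfying (c), along with maps $a\mapsto a^+$ and $a\mapsto a^-$ such that, for all $a$ and $a'$,
\begin{equation}\label{order}
Q_{a^-}\preceq Q_a\preceq Q_{a^+},\qquad Q_{a^-}\preceq Q_{(a')^+},\qquad \sum_{a:\,a^\pm=a'}v_a\le Cv_{a'} .
\end{equation}
Here an inequality between sets holds for every pair of their elements.

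In Setting 1, let $t_k=1/(1+2^{-k})$ and $Q_a=\prod_j(t_{a_j},t_{a_j+1}]$ for $a\in\mathbb Z^d$. Then $v_a\asymp2^{-|a|}$. Put $a_j^+=\max(a_j,0)+1$ and $a_j^-=\min(a_j,0)-1$. The order relations are clear, and $\sum_{a:\,a^\pm=a'}2^{-|a|}\le4^d2^{-|a'|}$.

In Setting 2, the coordinate hyperplanes through $x$ cut the cube into at most $2^d$ boxes $o$ of positive volume. For $u\in o$, let $t_j(u)$ be $|u_j-x_j|$ divided by the $j$th side length of $o$. For $a=(o,y,k)$ with $y\in\{0,1\}$ and $k\in\{0,1,\dots\}^d$, put
\[
Q_a=\{u\in o:\ 2^{-k_j-1}<t_j(u)\le2^{-k_j}\text{ for all }j\}\times\{y\}.
\]
Then $v_a\asymp\mathrm{vol}(o)2^{-|k|}$. With $k'=k+(1,\dots,1)$, the choices $a^+=(o,1,k')$ and $a^-=(o,0,k')$ satisfy \eqref{order}. In both settings, (c) follows by counting multi-indices with a given sum.

Let $D_af$ be the $F$-average of $f$ on $Q_{a^+}$ minus its average on $Q_{a^-}$, and let $\bar Df=\sum_av_aD_af$. By Jensen's inequality and \eqref{order},
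\[
(\bar Df)^2\le\sum_av_a(D_af)^2\le C\|f\|^2 .
\]
Define $\psi_a$ by $\langle f,\psi_a\rangle=\sqrt{v_a}(D_af+\bar Df)$. This vanishes on constants, and (b) holds.

If $\phi$ is nondecreasing, \eqref{order} provides a number $c_\phi$ that lies above all of its averages on the cells $Q_{a^-}$ and below all of those on the cells $Q_{a^+}$. Then $|\phi-c_\phi|\le D_a\phi$ on $Q_a$. Integrating gives $|\int\phi\,dF-c_\phi|\le\bar D\phi$, and (a) follows.
\end{proof}

Let $w_a=\min(1,\sqrt{sv_a})$. Call a cell \emph{heavy} if $sv_a>L^{2d}$, and \emph{light} otherwise. By (c),
\begin{equation}\label{count}
\#\{\text{heavy cells}\}\le\sum_aw_a^2\le CL^d,\qquad\sum_{a\text{ light}}w_a^2\le CL^{d-1}\log L .
\end{equation}

For a deterministic monotone kernel with values in $[0,1]$, put
\[
\xi_{a,m}=\sqrt s\,\langle\phi_m,\psi_a\rangle,\qquad\mu_a=\xi_{a,0},\qquad e_{a,m}=s\int_{Q_a}\phi_m^2\,dF,\qquad W=s\zeta_1 .
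\]
By Lemma \ref{dyadic}, $\xi_{a,m}$ is a nonnegative martingale in $m$, with $e_{a,m}\le\xi_{a,m}^2$ and $\sum_a\mu_a^2\le BW$. By \eqref{basic} and $|\phi_m|\le1$, we also have $e_{a,m}\le w_a^2s/(s-m)$. The geometric mean of the two bounds on $e_{a,m}$ is linear in $\xi_{a,m}$, so
\begin{equation}\label{energy}
\E\,e_{a,m}\le w_a\mu_a\sqrt{s/(s-m)} .
\end{equation}
Summing over $a$ and over $s-k\le m<s$ gives
\begin{equation}\label{top}
\zeta_s-\zeta_{s-k}\le2\sqrt{k/s}\,\sum_aw_a\mu_a,\qquad1\le k\le s .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{ratio}, Part 1:}
Fix $\omega$ and $y$, and apply \eqref{top} with $k=s$ to $\one\{h>y\}$. The corresponding $\mu_a$ is $\sqrt s\,\mathrm{cov}(\one\{h>y\},\psi_a(Z_1)\mid\omega)$, which is nonnegative. Integrating it over $y\in\R$ and averaging over $\omega$ gives $\sqrt s\,\langle g,\psi_a\rangle$. By \eqref{levels}, Cauchy-Schwarz, Lemma \ref{dyadic}(b) and \eqref{count},
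\[
\tfrac12\E|h^\circ|\le2\sqrt s\sum_aw_a\langle g,\psi_a\rangle\le C(L^d\,s\zeta_{1,\omega})^{1/2}.\tag*{$\blacksquare$}
\]

\subsection{The Gain for Deterministic Kernels}

We next show that when $W$ is small, a small constant fraction of the observations says almost nothing about $h$. This is an analogue of the theorem of Benjamini, Kalai and Schramm \cite{BKS}, in the quantitative form of \cite{KK}. We follow the martingales $\xi_{a,m}$, in the spirit of \cite{EG}. Hypercontractivity fails on a continuous sample space, and as in \cite{KLLM} the remedy is to work where a single observation has little effect. Here monotonicity guarantees this on the heavy cells.

The first lemma is a variant of the level-one inequality \cite{Talagrand}.

\begin{lemma}\label{levelone}
Let $X\in[0,K]$ be a symmetric function of $\ell$ observations, with mean $\mu$ and first projection $\gamma$. If $|\gamma|\le\epsilon$ on a set $G$, where $\epsilon>0$, then
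\[
\ell\int_G\gamma^2\,dF\le4(\mu+\epsilon)^2\log(1+K/\epsilon).
\]
\end{lemma}

\begin{proof}
Call the left side $\sigma^2$. Put $\eta=\gamma\one_G-\int_G\gamma\,dF$, $S=\sum_{i\le\ell}\eta(Z_i)$ and $\lambda=1/(2(\mu+\epsilon))$. Then $\E[(X+\epsilon)S]=\ell\langle\gamma,\eta\rangle=\sigma^2$. Since $|\lambda\eta|\le1$ and $e^t\le1+t+t^2$ on $[-1,1]$, we have $\E e^{\lambda S}\le e^{\lambda^2\sigma^2}$. The probability density $(X+\epsilon)/(\mu+\epsilon)$ is at most $1+K/\epsilon$, and Jensen's inequality under this density gives
\[
e^{2\lambda^2\sigma^2}\le\E\Big[\frac{X+\epsilon}{\mu+\epsilon}e^{\lambda S}\Big]\le(1+K/\epsilon)\,e^{\lambda^2\sigma^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{noise}
Let $h$ be a deterministic monotone kernel with values in $[0,1]$, and let $\alpha=1/(192d)$. If $W\le L^{1/4-d}$, then $\zeta_{\lfloor\alpha s\rfloor}\le CL^{-1/4}$.
\end{lemma}

\begin{proof}
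Let $M=\lceil s/2\rceil$, and let $G$ be the union of the heavy cells. For $m\le M$, \eqref{energy}, \eqref{count} and Cauchy-Schwarz give
\begin{equation}\label{light}
\sum_{a\text{ light}}\E\,e_{a,m}\le C(WL^{d-1}\log L)^{1/2}\le CL^{-1/3}.
\end{equation}
By \eqref{basic}, $s\|\phi_M\|^2\le4$. Parts (b) and (a) of Lemma \ref{dyadic} then give, for every value of the data,
\begin{equation}\label{sup}
0\le\xi_{a,M}\le2\sqrt B,\qquad|\phi_M|\le2\sqrt B\,L^{-d}\ \text{ on }G .
\end{equation}

Fix $m\le s/4$, condition on $\mathcal F_m$, and suppress the first $m$ arguments of the functions $H_j$. Put
\[
\chi(z,u)=H_{m+2}(z,u)-H_{m+1}(z)-H_{m+1}(u)+H_m=\chi(u,z).
\]
For each $z$, $\phi_M(z)$ is a symmetric function of the $\ell=M-m\ge s/4$ observations $Z_{m+1},\dots,Z_M$. It has mean $\phi_m(z)$ and first projection $\chi(z,\cdot)$. Consequently $\xi_{a,M}$ is a symmetric function of the same observations, with mean $\xi_{a,m}$ and first projection $\gamma_a(u)=\sqrt s\,\langle\chi(\cdot,u),\psi_a\rangle$. In particular,
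\[
\xi_{a,m+1}-\xi_{a,m}=\gamma_a(Z_{m+1}).
\]
By Lemma \ref{dyadic}(b) and the symmetry of $\chi$,
\begin{equation}\label{swap}
\sum_a\gamma_a(u)^2\le Bs\|\chi(u,\cdot)\|^2\le4B\,\E[\phi_M(u)^2\mid\mathcal F_m].
\end{equation}

On $G$, \eqref{sup} and \eqref{swap} give $|\gamma_a|\le\epsilon:=4BL^{-d}$. Apply Lemma \ref{levelone} to $X=\xi_{a,M}$ with $K=2\sqrt B$. Since $1+K/\epsilon\le L^d$,
\[
\int_G\gamma_a^2\,dF\le\frac{16d\log L}s(\xi_{a,m}+\epsilon)^2 .
\]
Off $G$, \eqref{swap} and \eqref{light} give $\E\sum_a\int_{G^c}\gamma_a^2\,dF\le CL^{-1/3}/s$.

Let $\Xi_m=\sum_{a\text{ heavy}}\E(\xi_{a,m}+\epsilon)^2$. The martingale property and the last two bounds yield
\[
\Xi_{m+1}=\Xi_m+\sum_{a\text{ heavy}}\E\|\gamma_a\|^2\le\Big(1+\frac{16d\log L}s\Big)\Xi_m+\frac{CL^{-1/3}}s .
\]
By \eqref{count}, $\Xi_0\le2BW+CL^d\epsilon^2\le CL^{-3/4}$. Hence $\Xi_m\le CL^{16d\alpha-1/3}=CL^{-1/4}$ for $m\le\alpha s$.

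For these $m$, the bound $e_{a,m}\le\xi_{a,m}^2$ and \eqref{light} give $s\E\|\phi_m\|^2\le\Xi_m+CL^{-1/3}\le CL^{-1/4}$. Summing \eqref{basic} over $m<\lfloor\alpha s\rfloor$ completes the proof.
\end{proof}

\begin{lemma}\label{kkl}
Every deterministic monotone kernel with values in $[0,1]$ satisfies
\[
\zeta_s\le C\big(WL^d/\log L\big)^{1/2}+CL^{-1/8}.
\]
\end{lemma}

\begin{proof}
Since $\zeta_s\le1$, we may assume that $s$ is large and that $W\le L^{1/4-d}$. Let $W_j$ be the total variance of the terms of order $j$ in the H-decomposition of $h$. Then
\[
\zeta_m=\sum_{j=1}^mW_j\prod_{i=0}^{j-1}\frac{m-i}{s-i}.
\]
Let $J=\lfloor\log L/(8\log(2/\alpha))\rfloor$. For $m=\lfloor\alpha s\rfloor$ and $i<J$, each factor in the product is at least $\alpha/2$. Lemma \ref{noise} therefore gives
\[
\sum_{j\le J}W_j\le C(2/\alpha)^JL^{-1/4}\le CL^{-1/8}.
\]
For $m=s-k$ with $k=\lceil s/J\rceil$, each factor is at most $1-1/J$. Hence $\zeta_{s-k}\le CL^{-1/8}+\zeta_s/2$. On the other hand, \eqref{top} and \eqref{count} give $\zeta_s-\zeta_{s-k}\le C(WL^d/J)^{1/2}$. Adding these two inequalities proves the lemma.
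\end{proof}

\noindent\textbf{Proof of Theorem \ref{ratio}, Part 2:}
Constants may now depend on $r$ and $\kappa$. Normalize so that $\theta=0$ and $\zeta_s=1$. Then \eqref{M} gives $\|h\|_r\le\kappa$, $\|h^\circ\|_r\le2\kappa$ and $\|h^\circ\|_2\ge1/\kappa$. By H\"older's inequality, $\E|h^\circ|\ge c$. Part 1 now settles the randomized class, and also the deterministic class for $s$ in any bounded range.

Let $h$ be deterministic, and let $h^\tau=\max(-\tau,\min(h,\tau))$ have first projection $g^\tau$. Choose $\tau=\tau(r,\kappa)$ so that $\|h-h^\tau\|_2\le1/2$. Then $\V(h^\tau)\ge1/4$. Lemma \ref{kkl}, applied to $(h^\tau+\tau)/(2\tau)$, gives $s\|g^\tau\|^2\ge cL^{-d}\log L$ for all large $s$.

The kernel $h-h^\tau$ is also monotone. Applying Lemma \ref{dyadic}(a) conditionally on $Z_2,\dots,Z_s$ gives $\langle g-g^\tau,\psi_a\rangle=\E[(h-h^\tau)\psi_a(Z_1)]\ge0$. Parts (a) and (b) of the same lemma then give
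\[
\|g^\tau\|^2\le\sum_a\langle g^\tau,\psi_a\rangle^2\le\sum_a\langle g,\psi_a\rangle^2\le B\zeta_{1,\omega}.\tag*{$\blacksquare$}
\]

\subsection{Extremal Kernels}

Suppose that $F$ is continuous. For $a\in[1,\infty)^d$, define upper sets $O_a$ as follows. In Setting 1, let
\[
O_a=\{z:\nu_j((z_j,\infty))\le2^{-a_j}\text{ for all }j\}.
\]
In Setting 2, let $o$ be the closure of the largest box in the proof of Lemma \ref{dyadic}, and let
\[
O_a=\{u\in o:t_j(u)\le2^{-a_j}\text{ for all }j\}\times\{1\}.
\]
In both cases $u_a:=F(O_a)\asymp2^{-|a|}$ and $O_a\cap O_{a'}=O_{a\vee a'}$. Since $u_a$ is continuous in $a$, there are upper sets of every sufficiently small mass. The construction below uses the near independence of empirical counts at well-separated scales, familiar from \cite{Jaeschke}.

\medskip\noindent\textbf{Proof of Theorem \ref{ratio}, Part 3:}
Let $D$ be a large constant. Let $\mathcal A$ be the set of $a$ whose coordinates are positive multiples of $D$ not exceeding $(\log_2s)/(2d)$. Then $T=\#\mathcal A\asymp L^d$, and $cs^{-1/2}\le u_a\le1/2$ on $\mathcal A$.

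Both $F(O_a\cap O_{a'})/\sqrt{u_au_{a'}}$ and $\sqrt{u_au_{a'}}$ are at most $C2^{-|a-a'|/2}$. Writing $r_{aa'}$ for the correlation of $\one_{O_a}$ and $\one_{O_{a'}}$, we obtain
\begin{equation}\label{gram}
\Big\|\sum_{a\in\mathcal A}\frac{\one_{O_a}}{\sqrt{u_a}}\Big\|^2\le CT,\qquad|r_{aa'}|\le C2^{-|a-a'|/2}.
\end{equation}
We take $D$ large enough that $|r_{aa'}|\le1/2$ for distinct $a,a'\in\mathcal A$.

Let $N_a=\sum_{i\le s}\one\{Z_i\in O_a\}$, $\sigma_a^2=su_a(1-u_a)$ and $S_a=(N_a-su_a)/\sigma_a$. Let $\omega$ be uniform on $\mathcal A$, and define $\lambda$ by $1-\Phi(\lambda)=1/(2T)$. The two monotone kernels are
\[
h_{\rm ran}=\one\{S_\omega>0\},\qquad h_{\rm det}=\one\Big\{\max_{a\in\mathcal A}S_a>\lambda\Big\}.
\]

\emph{First projections.} Let $h^-$ be the value of the kernel when $Z_1$ is omitted from every count, with the thresholds unchanged. Then $\zeta_{1,\omega}\le\E(\E[h-h^-\mid Z_1])^2$. Omitting $Z_1$ changes $\one\{S_a>t\}$ only if $Z_1\in O_a$ and the remaining count equals $\lfloor su_a+t\sigma_a\rfloor$.

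By the de Moivre-Laplace local limit theorem and $\sigma_a\ge cs^{1/4}$, the latter event has probability at most $C\Phi'(t)/\sigma_a$ for $t\in\{0,\lambda\}$. Also $\Phi'(\lambda)\le C\sqrt{\log T}/T$. Therefore
\[
0\le\E[h-h^-\mid Z_1]\le\frac{CA}{T\sqrt s}\sum_{a\in\mathcal A}\frac{\one_{O_a}(Z_1)}{\sqrt{u_a}},
\]
with $A=1$ for $h_{\rm ran}$ and $A=\sqrt{\log T}$ for $h_{\rm det}$. By \eqref{gram}, $s\zeta_{1,\omega}\le CA^2/T\le C/\Lambda_s$.

\emph{Variances.} For centered i.i.d.\ vectors $V_i\in\R^2$ with identity covariance, the normal approximation to $s^{-1/2}\sum_{i\le s}V_i$ has error at most $C\E|V_1|^3/\sqrt s$ on convex sets \cite{Bentkus}. Thus, up to an error $O(s^{-1/4})=o(T^{-2})$, we may compute tail probabilities of $(S_a,S_{a'})$ as if it were a standard normal pair with correlation $r_{aa'}$. In particular $\Pr(S_a>0)\to1/2$ uniformly in $a$, so $\|h_{\rm ran}^\circ\|_2^2\to1/4$.

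Let $X=\#\{a:S_a>\lambda\}$, so that $\E X\to1/2$. There are $O(T\log^dT)$ pairs with $0<|a-a'|\le6\log_2T$. For each, considering $S_a+S_{a'}$ bounds the Gaussian probability of two exceedances by $1-\Phi(2\lambda/\sqrt3)=T^{-4/3+o(1)}$. For every other distinct pair, $|r_{aa'}|\le CT^{-3}$. That probability is then $(2T)^{-2}+O(T^{-3})$, since its derivative in the correlation is a bounded bivariate normal density.

Hence $\E X(X-1)\le1/4+o(1)$. Bonferroni's inequalities give $3/8-o(1)\le\Pr(X\ge1)\le1/2+o(1)$. So $\V(h_{\rm det})\ge1/5$ for large $s$. \hfill$\blacksquare$

\subsection{Proofs of Asymptotic Normality}

Write $q=s/n$. The map $f\mapsto(\E[f\mid Z_i]-\E f)_{i\le s}$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By the Riesz-Thorin theorem, \eqref{M} implies
\begin{equation}\label{rt}
s^{1/r}\|g\|_r\le2\kappa\sqrt{\zeta_s}.
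\end{equation}

\noindent\textbf{Proof of Theorem \ref{clt}, Part 1:}
Let $\theta=0$ and $\zeta_s=1$, so that $s^2\zeta_{1,\omega}/n=q/R$ and $n\zeta_{1,\omega}=1/(qR)$. Theorem \ref{ratio} gives $qR\le qR^{r/(r-2)}\to0$. The remainder in \eqref{hd} is therefore negligible. For $r<\infty$, \eqref{rt} gives Lyapunov's condition:
\[
\frac{n\E|g|^r}{(n\zeta_{1,\omega})^{r/2}}\le(2\kappa)^r\big(qR^{r/(r-2)}\big)^{(r-2)/2}\to0 .
\]
For $r=\infty$ it gives $\|g\|_\infty/\sqrt{n\zeta_{1,\omega}}\le2\kappa\sqrt{qR}\to0$. This proves the complete case.

For the incomplete case we use the decomposition from \cite{PCM},
\[
U_{n,s,N,\omega}=\frac N{\hat N}(U_{n,s,\omega}+B_n),\qquad B_n=\frac1N\sum_{(n,s)}(\rho-p)h .
\]
Here $N/\hat N\to1$ in probability and $\V(B_n)=(1-p)/N$. Also $p/N=\binom ns^{-1}\le q^2=o(q/R)$. Along any subsequence with $p\ge1/2$, both $B_n$ and the term $1/N$ in the variance are negligible. We may therefore assume that $p<1/2$.

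Let $t=\min(r,3)$, and let $U^{(j)}$ be the complete statistic with kernel $|h|^j$. Then $\E U^{(t)}\le\kappa^t$. Moreover $U^{(2)}\to1$ in probability. Indeed, for any $K$ the statistic with kernel $\min(h^2,K)$ has variance at most $qK^2$, and what remains of $U^{(2)}$ has mean at most $\kappa^tK^{1-t/2}$.

Given the data and all the $\omega$, $B_n$ is a sum of independent centered terms. Its variance is $(1-p)U^{(2)}/N$, and its Lyapunov ratio is at most $N^{1-t/2}U^{(t)}(U^{(2)}/2)^{-t/2}$, which tends to zero in probability. So the conditional characteristic function of $B_n\sqrt{N/(1-p)}$ converges in probability to that of $N(0,1)$. It follows that $U_{n,s,\omega}\sqrt{R/q}$ and $B_n\sqrt{N/(1-p)}$ converge jointly to independent standard normal variables. Since $q/R+(1-p)/N\sim q/R+1/N$, the result follows. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{clt}, Part 2:}
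Pass to a subsequence on which $\varepsilon_n$ is bounded away from zero. On it, $s\to\infty$ and $q^{1-2/r}\Lambda_s\ge c_1$ for some $c_1>0$. Let $h_0$ be the kernel from Part 3 of Theorem \ref{ratio}, and let $O$ be an upper set of mass $1/n$. Put
\[
h=h_0+Kh_1,\qquad h_1=\one\{z_i\in O\text{ for some }i\},\qquad K\in\{K_0q^{-1/r},\,2K_0q^{-1/r}\},
\]
where $K_0$ is a constant. Since $\E h_1\le q$, we have $\|h\|_r\le1+2K_0$. The kernel $h_0$ equals twice the first choice of $h$ minus the second, so one of the choices has $\|h^\circ\|_2\ge\|h_0^\circ\|_2/3\ge1/7$. We use that choice, and \eqref{M} holds with $\kappa=14(1+2K_0)$.

Let $U_0$ and $U_1$ be the complete statistics with kernels $h_0$ and $h_1$. Then $U_1=0$ if no observation lies in $O$, $U_1=q$ if exactly one does, and $U_1\ge q$ otherwise. Each of the first two events has probability tending to $1/e$. By \eqref{hd},
\[
\frac{\V(U_0)}{(Kq)^2}\le\frac{Cq/\Lambda_s+q^2}{(Kq)^2}\le\frac{C/c_1+1}{K_0^2}.
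\]
Choose $K_0$ so that $\Pr(|U_0-\E U_0|\ge Kq/4)\le0.01$.

Consider the three adjacent intervals of length $Kq/2$ centered at $\E U_0$, $\E U_0+Kq/2$ and $\E U_0+Kq$. For large $n$, the law of $U_0+KU_1$ gives mass at least $0.35$ to each outer interval and at most $0.01$ to the middle one. A normal law gives the middle interval at least the smaller of the two outer masses. The Kolmogorov distance between the laws is therefore at least $0.34/4>1/12$. \hfill$\blacksquare$

\section{Proofs in Section \ref{berry}}

We use Theorem 3 of \cite{PCM}, which builds on \cite{CS}. It states that if $\zeta_s<\infty$ and $\zeta_{1,\omega}>0$, then
\begin{equation}\label{pcm}
d_K(h)\le\frac{6.1\,\E|g|^3}{n^{1/2}\zeta_{1,\omega}^{3/2}}+(1+\sqrt2)\{q(R-1)\}^{1/2}.
\end{equation}
We need it only for $q\le1/2$, since our upper bounds are trivial otherwise.

\medskip\noindent\textbf{Proof of Theorem \ref{be}, Part 1:}
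Let $\zeta_s=1$. H\"older's inequality, applied between $s\E g^2=1/R$ and \eqref{rt}, gives $s\E|g|^3\le C(r,\kappa)R^{-(r-3)/(r-2)}$. The exponent is $-1$ when $r=\infty$. The first term of \eqref{pcm} equals $6.1\sqrt q\,R^{3/2}s\E|g|^3$, so it is at most $C(r,\kappa)(qR^{r/(r-2)})^{1/2}$. The second term obeys the same bound because $R\ge1$. Now apply Theorem \ref{ratio}. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{be}, Part 2:}
Let $\delta=\Lambda_s^{-r/(r-2)}$. Take $h=h_0+Kh_1$ as before, but now with $F(O)=v:=\delta/s$ and $K=K_0\delta^{-1/r}$, where $K_0\ge2$. Then $K^2\delta=K_0^2/\Lambda_s$ and $nv=\varepsilon_n^{-2}$. We have $\|h\|_r\le1+K_0$ and $\|Kh_1\|_2^2\le K_0^2/\Lambda_s$. For $s$ large in terms of $K_0$, it follows that $\|h^\circ\|_2\ge1/3$ and $\zeta_s\le1$. So \eqref{M} holds with $\kappa=6(1+K_0)$.

Let $g_0$ be the first projection of $h_0$, and let $K'=K(1-v)^{s-1}\in[K/2,K]$. Then
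\[
g/K'=(\one_O-v)+g_0/K',\qquad|g_0/K'|\le1,\qquad\|g_0/K'\|^2\le Cv/K_0^2 .
\]
By H\"older's inequality, $\E(g/K')^j\in[v/2,2v]$ for $j=2,3,4$, once $K_0$ and $s$ are large.

Write the standardized statistic as $S+\Delta$, where $S=\sum_{i\le n}\eta_i$ and $\eta_i=g(Z_i)/\sqrt{n\zeta_{1,\omega}}$. The moment bounds and \eqref{hd} give
\[
k_3:=n\E\eta_1^3\in[\varepsilon_n/6,\,6\varepsilon_n],\qquad n\E\eta_1^4\le8\varepsilon_n^2,\qquad\E\Delta^2\le\frac q{s\zeta_{1,\omega}}\le\frac{8\varepsilon_n^2}{K_0^2}.
\]
Since $1/n\le\varepsilon_n^2$, a Taylor expansion gives $\log\E e^{itS}=-t^2/2-it^3k_3/6+O(\varepsilon_n^2)$ for $|t|\le1$ and small $\varepsilon_n$. Hence
\[
\E\sin(tS)=-e^{-t^2/2}t^3k_3/6+O(\varepsilon_n^2),
\]
with absolute implied constants.

Fix a smooth probability density $w$ with compact support in $(1/2,1)$, and let $f(u)=\int w(t)\sin(tu)\,dt$. This is an odd Schwartz function with $|f'|\le1$, so its standard normal expectation is zero. Integration by parts gives
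\[
d_K(h)\int_\R|f'|\ \ge\ |\E f(S+\Delta)|\ \ge\ c'\varepsilon_n-C'\varepsilon_n^2-\sqrt8\,\varepsilon_n/K_0,
\]
where $c',C'>0$ are absolute constants. The claim follows by choosing $K_0$ large, then $s_0$ large and $c$ small. \hfill$\blacksquare$

\end{document}
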